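# The Price of Private Domain Contexts in Distributed Content Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content aggregators (CAs) that refer users to one another often know different things about those users, because each mines its own domain. We determine what this costs in online learning. We add a private *domain context* for each CA to the aggregation model of Tekin and van der Schaar, and compare the CAs with an oracle that is as decentralized as they are. When user contexts have dimension $d$ and relevance scores are $\gamma$-Hölder, the minimax regret has time order $T^{(2\gamma+d)/(3\gamma+d)}$, whereas a single learner achieves $T^{(\gamma+d)/(2\gamma+d)}$. The gap appears with two CAs, three contents and domain contexts of $O(\log T)$ bits, even when all actions, feedback and randomness are public. More generally, we determine the minimax regret up to a factor $\log^{3/2}T$ as a function of the number of matching rules, the length of the domain contexts and the budget of a free side channel. We also prove that a training phase is necessary, and we find the optimal rate under concept drift. The static and dynamic exponents are exactly those of the DISCOM and DISCOM-W algorithms.

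## I. Introduction

A content aggregator (CA) that has nothing suitable for a user can request content from another CA. Tekin and van der Schaar [1] modeled a network of such CAs as a cooperative contextual bandit problem. Their algorithm DISCOM adds to exploration and exploitation a *training* phase, in which a CA gives up reward to teach its neighbors. Its regret is $\tilde O(T^{(2\gamma+d)/(3\gamma+d)})$. When preferences drift at speed $1/T_s$, its windowed version DISCOM-W has average regret $\tilde O(T_s^{-\gamma/(4\gamma+d)})$.

A single learner can achieve the smaller exponent $(\gamma+d)/(2\gamma+d)$ [3], and the companion paper [2] asks whether informational asymmetry really changes the time order. Later results suggest that it does not. Cooperating learners can usually coordinate, or signal through their actions, at negligible cost [4]–[7].

We study an asymmetry that [1, Sec. II-A] mentions but does not analyze. It suggests that one CA might mine tweets while another computes a domain context from the posts of the user's friends. Each CA then holds information about the user that the other lacks. When the first CA should refer a user depends on how the second reads its own information, and conversely. *What does it cost the CAs to learn this from data that neither of them holds in full?*

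Suppose that domain contexts have $k$ bits and that there are at most $e^n$ joint matching rules. We show that, without a side channel, the optimal regret per user is

$$\tilde\Theta\Big((nk/T)^{\frac{\gamma}{3\gamma+d}}\Big)\ \text{ in the static case},\qquad \tilde\Theta\Big((nk/T_s)^{\frac{\gamma}{4\gamma+d}}\Big)\ \text{ under drift}.$$

Thus both exponents of [1] become optimal once domain contexts are present. We also find the whole trade-off between regret and free communication.

The main contribution is the lower bound. In our hard instances, half of the users reward the CAs for reading their domain contexts in the same way, and many such conventions are equally good. A CA that departs from the current convention to send a signal loses a constant amount. The other users make one convention better by a small margin $\varepsilon$. This margin shows up only as a correlation between the two domain contexts, and finding it takes about $k/\varepsilon^2$ bits. The CAs must pay for these bits or forgo the margin.

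Section II reviews related work and Section III formulates the problem. Section IV gives an algorithm, and Section V shows that it is optimal. Section VI treats drift and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Related Work on Cooperative Bandits

In [1], [2], the called learner receives the entire context. Kao, Wei and Subramanian [4] obtain the centralized rate for a leader and a follower who share a reward and do not communicate. Chang and Lu [5] obtain $\tilde O(\sqrt T)$ regret when actions or rewards are hidden but contexts are common. Signalling through actions is used by Boursier and Perchet [6] for multiplayer bandits, and by Ananthakrishnan et al. [7] to obtain $\tilde O(\sqrt T)$ approximate regret in assistance games. When agents hold different users, rather than different views of one user, very little communication suffices [8].

Our benchmark is a team optimum in the sense of Marschak and Radner [9]. Our algorithm combines EXP4 [10] with label-efficient updates [11] and signalling, and its analysis is routine.

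**Table I. Comparison with work on cooperative bandits (logarithms omitted).**

| | Private contexts | Regret | Worse time order than a single learner? |
|---|---|---|---|
| [1], [2] | No | $T^{\frac{2\gamma+d}{3\gamma+d}}$ | Upper bound only |
| [4], [5] | No | $\sqrt T$ (parametric) | No |
| This work | Yes | $T^{\frac{2\gamma+d}{3\gamma+d}}$ | Yes, for every algorithm |

### B. Related Work on Communication Complexity

We use an inequality of Hadar, Liu, Polyanskiy and Shayevitz [12], which builds on [13]. It limits how well an interactive protocol can detect a correlation. We need a version in which information is measured on *independent* inputs. A related statement for the Gap-Hamming problem appears in [14], and the idea of tracking each player's pointwise information cost is familiar from protocol compression [15]. Our summation over independent hiding places follows direct-sum and hide-and-seek arguments [16], [17].

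These tools do not apply directly, because the CAs are not short of bandwidth. They exchange order $T$ actions, all of which depend on their private data. The new step is to bound the useful part of this exchange by the regret.

## III. Problem Formulation

There are $M$ CAs with disjoint nonempty content sets $\mathcal C_1,\dots,\mathcal C_M$, and $K$ contents in total. As in the worst-case analysis of [1], all users arrive at one CA, which we call CA 1. Slot $t=1,\dots,T$ proceeds as follows.

1. A user arrives with context $x_t\in[0,1]^d$ and domain contexts $z_t=(z_t^1,\dots,z_t^M)$, where $z_t^j\in\{0,1\}^k$. CA 1 sees $x_t$ and $z_t^1$.
2. CA 1 takes a matching action $a_t\in\mathcal C_1\cup\{2,\dots,M\}$ and pays a known $\mathrm{cost}(a_t)\in[0,1]$. If $a_t=j$, then CA $j$ sees $x_t$ and $z_t^j$ and returns a content in $\mathcal C_j$.
3. The user is shown the resulting content $c_t$ and gives feedback $y_t\in\{0,1\}$. CA 1 and the called CA see $c_t$ and $y_t$.

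The CAs share a clock and a random seed, from which all their randomness is drawn. They also have a free *side channel* with a total budget of $B\ge0$ bits, usable between slots. Formally, they speak in rotation for $MB$ turns after each slot, and each turn is a broadcast bit or a pass.

Our lower bounds allow *open observation*: in every slot, each CA sees $x_t$ and its own domain context, and afterwards $a_t$, $c_t$ and $y_t$.

**Example 1.** A news aggregator knows which topics a user has posted about. A video aggregator knows which channels the user's friends watch. The first must learn whom to refer, and the second must learn what to show to the users who are referred.

### A. User, Domain and Content Characteristics

The sequence $x_1,\dots,x_T$ is arbitrary and fixed in advance. The vectors $z_t$ are i.i.d. with an unknown law. A user likes content $c$ with probability $\pi_c(x,z)$, its *relevance score*. We keep the similarity assumption of [1].

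**Assumption 1.** For some $L>0$ and a known $\gamma\in(0,1]$, we have $|\pi_c(x,z)-\pi_c(x',z)|\le L\|x-x'\|^\gamma$ for all $c,z,x,x'$.

### B. Decentralized Matching with Complete Information

A *joint rule* $h=(h_1,\dots,h_M)$ specifies an action $h_1(z^1)$ for CA 1 and a content $h_j(z^j)\in\mathcal C_j$ for each other CA. Let $c_h(z)$ be the content that it serves. Its expected net reward is

$$\mu_h(x)=\mathrm E\big[\pi_{c_h(z)}(x,z)-\mathrm{cost}(h_1(z^1))\big].$$

The CAs are given a finite family $\mathcal H$ of joint rules. For each $x$, the oracle uses the best member of $\mathcal H$. Note that the oracle never combines the domain contexts of different CAs.

### C. The Regret of Learning

The regret is

$$R(T)=\sum_{t=1}^T\max_{h\in\mathcal H}\mu_h(x_t)-\mathrm E\sum_{t=1}^T\big(y_t-\mathrm{cost}(a_t)\big).$$

Logarithms are natural unless marked, and $\kappa=\lceil\log_2T\rceil+1$. We assume throughout that

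$$T\ge32,\qquad \log|\mathcal H|\le n,\qquad 4\kappa\le n,k\le T.$$

Shorter domain contexts can be padded. Define

$$s(\varepsilon)=n\,\varepsilon^{-2-d/\gamma}.$$

This is the number of complete user records needed for accuracy $\varepsilon$. Let $\varepsilon_\star$ be the smallest $\varepsilon\in(0,1]$ such that

$$s(\varepsilon)\le T\qquad\text{and}\qquad k\,s(\varepsilon)\le\max\{B,\varepsilon T\},\tag{1}$$

and let $\varepsilon_\star=1$ if there is none. The first condition says that enough users arrive. The second says that their records can be sent for free or paid for in regret. Explicitly, with $nk/0=\infty$,

$$\varepsilon_\star=\min\Big\{1,\ \max\Big\{\big(\tfrac nT\big)^{\frac{\gamma}{2\gamma+d}},\ \min\Big\{\big(\tfrac{nk}T\big)^{\frac{\gamma}{3\gamma+d}},\big(\tfrac{nk}B\big)^{\frac{\gamma}{2\gamma+d}}\Big\}\Big\}\Big\}.$$

## IV. A Content Matching Algorithm for Domain Contexts

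Our algorithm, DOMCOM, partitions $[0,1]^d$ into $J=w^d$ equal hypercubes, called cells. For each cell $p$, all CAs keep the same distribution $q_p$ on $\mathcal H$. To keep their copies equal, they learn only from users whose records have been shared.

The *record* of slot $t$ consists of its cell, $z_t^1$, $c_t$, $y_t$, and the domain context of the called CA if that CA owns more than one content. It determines which rules $h$ satisfy $c_h(z_t)=c_t$.

> **DOMCOM**$(w,\lambda,\eta)$. Start with every $q_p$ uniform, and repeat:
>
> 1. *Matching slot.* Let $p$ be the cell of $x_t$. Draw $h\sim q_p$ from the shared seed and follow $h$.
> 2. Toss a shared coin with heads probability $\lambda$. On tails, return to step 1.
> 3. Share the record, through the side channel or through a training phase.
> 4. Put $\ell_t=(1-y_t+\mathrm{cost}(a_t))/2$ and
> $$\hat\ell_t(h)=\frac{\ell_t\,\mathbf 1\{c_h(z_t)=c_t\}}{\lambda\,q_p(\{h':c_{h'}(z_t)=c_t\})}.$$
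> Multiply each $q_p(h)$ by $e^{-\eta\hat\ell_t(h)}$ and normalize.

To share a record, each CA $j\ge2$ with at least two contents first sends CA 1 its domain context, or $k$ zeros if it was not called. CA 1 then sends the record to every other CA. We will always have $J\le2^{d+1}T$, so this takes at most $C_0k$ bits, where $C_0\ge1$ depends only on $M,K,d$.

A *training phase* sends these bits on a fixed schedule, one per slot. CA 1 sends a bit to CA $j$ by either calling it or serving its own content. CA $j$ sends a bit, when called, by choosing between two of its contents.

**Theorem 1.** Run DOMCOM with $w=\lceil\varepsilon_\star^{-1/\gamma}\rceil$, $\lambda=s(\varepsilon_\star)/(2C_0T)$ and $\eta=\sqrt{2\lambda Jn/(KT)}$. If $ks(\varepsilon_\star)\le B$, use the side channel and stop updating if it runs out. Otherwise use training phases. Then, for every $\mathcal H$ and every instance satisfying Assumption 1,

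$$R(T)\le C\varepsilon_\star T,$$

where $C$ depends only on $L,\gamma,d,M,K$.

*Proof.* See Appendix A. ∎

## V. A Matching Lower Bound on the Regret

DOMCOM discards most of its feedback and sends raw records rather than summaries. Our main theorem shows that no algorithm can do substantially better.

**Theorem 2.** Let $M=2$, $|\mathcal C_1|=1$ and $|\mathcal C_2|=2$, and let all costs be zero. For all $T,n,k$ as above there is a family $\mathcal H$ with $\log|\mathcal H|\le n$ such that, for every $B$, every algorithm with open observation has

$$R(T)\ge c\,\varepsilon_\star T/\kappa^{3/2}$$

on some instance satisfying Assumption 1. Here $c>0$ depends only on $L$ and $d$. The bound holds even if the contexts $x_t$ and the law of $z_t$ are known. On these instances, the oracle's rule at each $x_t$ is optimal among *all* joint rules.

*Proof.* See Appendices B and C. ∎

**Remark 1 (Value of the side channel).** Let $n$ and $k$ be polylogarithmic in $T$, and let $B\approx T^b$. The regret exponent stays at $\frac{2\gamma+d}{3\gamma+d}$ until $b$ reaches that same value. It then equals $1-\frac{b\gamma}{2\gamma+d}$, and it reaches the single-learner exponent only at $b=1$.

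The next corollary shows that the gap needs neither unusual rules nor dependence between the domains.

**Corollary 1.** Take the CAs of Theorem 2 with $B=0$, and let $T$ be large. The minimax regret is $\tilde\Theta(T^{(2\gamma+d)/(3\gamma+d)})$ in each of the following cases.

(a) Each domain context consists of $\kappa$ binary features, and $\mathcal H$ is the set of all pairs of linear threshold rules.

(b) The two domain contexts are independent and have $O(\log T)$ bits, and $\mathcal H$ is a suitable family of at most $4T$ joint rules.

*Proof.* See Appendix D. ∎

In each slot, an algorithm prescribes a response for each CA as a function of its current domain context. Call the slot *off-rule* if these functions do not form a member of $\mathcal H$. In DOMCOM, only training slots can be off-rule.

**Corollary 2 (Training is necessary).** Take the CAs and the family of Theorem 2 with $B=0$. Let $\varepsilon\le1$ satisfy $s(\varepsilon)\le T$. Suppose that an algorithm has at most $ks(\varepsilon)$ off-rule slots in expectation on every instance. Then its worst-case regret is at least $c\,\varepsilon T/\kappa^{3/2}$. In particular, an algorithm with no off-rule slots has regret $\Omega(T/\log^{3/2}T)$.

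*Proof.* See Appendix D. ∎

## VI. Domain Contexts Under Concept Drift

We now let relevance scores change over time, as in [1]. The oracle uses the best rule for the current context and time.

**Assumption 2.** For a known stability parameter $T_s$,

$$|\pi_{c,t}(x,z)-\pi_{c,t'}(x',z)|\le L\|x-x'\|^\gamma+|t-t'|/T_s .$$

**Theorem 3.** Let $B=0$ and $nk\le T_s\le T$, and put $\varepsilon=(nk/T_s)^{\gamma/(4\gamma+d)}$. Under Assumption 2, DOMCOM with suitable parameters, restarted every $\lceil\varepsilon T_s\rceil$ slots, satisfies $R(T)/T\le C\varepsilon$. For the CAs and the family of Theorem 2, every algorithm with open observation has $R(T)/T\ge c\,\varepsilon/\kappa^{3/2}$ on some instance.

*Proof.* See Appendix E. ∎

## VII. Conclusion

When each CA mines its own domain, decentralization changes the time order of the regret. The exponents of DISCOM and DISCOM-W are then optimal, and training cannot be avoided. These conclusions concern the model with domain contexts. They do not show that DISCOM is optimal in the original model of [1].

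Theorem 2 is a worst case over families of a given size. It would be interesting to identify the property of an individual family that determines its exponent, and to remove the factor $\log^{3/2}T$. DOMCOM also stores a weight for every rule, so its efficient implementation for large families is a separate question.

## Appendix A: Proof of Theorem 1

**Lemma 1.** Suppose that the slots are divided into $J$ cells, and that each $\mu_h$ varies by at most $\delta$ within each cell. If all selected records are shared and $\eta=\sqrt{2\lambda Jn/(KT)}$, then the regret in matching slots is at most $2\delta T+2\sqrt{2KJnT/\lambda}$.

*Proof.* Put $\hat\ell_t=0$ when the coin shows tails. For nonnegative losses, exponential weights satisfies

$$\sum_t\sum_{h'}q_p(h')\hat\ell_t(h')-\sum_t\hat\ell_t(h)\le\frac n\eta+\frac\eta2\sum_t\sum_{h'}q_p(h')\hat\ell_t(h')^2$$

for every $h$. Here $t$ runs over the matching slots of cell $p$, and $q_p$ is the distribution current at $t$.

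Whether $t$ is a matching slot is determined by the past. Given the past, $\hat\ell_t(h)$ has mean $(1-\mu_h(x_t))/2$, and $\sum_{h'}q_p(h')\hat\ell_t(h')$ has the same mean as $\ell_t$. The quadratic term has mean at most $K/\lambda$, since each content contributes at most $1/\lambda$.

Sum over the cells. The expected excess loss against any choice of one rule per cell is at most $Jn/\eta+\eta KT/(2\lambda)=\sqrt{2KJnT/\lambda}$. Differences in reward are twice the differences in loss. Finally, a rule that is optimal in one slot of a cell is $2\delta$-optimal throughout that cell. ∎

Write $\varepsilon=\varepsilon_\star$ and $s=s(\varepsilon)$. Each slot contributes at most 2 to the regret, so we may assume that (1) holds. We have $\delta\le Ld^{\gamma/2}\varepsilon$ and $J\le2^d\varepsilon^{-d/\gamma}\le 2^dT$. Hence $JnT/\lambda\le2^{d+1}C_0\varepsilon^2T^2$, and Lemma 1 gives $O(\varepsilon T)$.

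If training is used, then $ks\le\varepsilon T$ by (1). The expected number of training slots is at most $\lambda TC_0k\le\varepsilon T/2$.

If the side channel is used, it can carry any number of records up to $s/C_0$. The number of heads is binomial with mean $s/(2C_0)$. By Chebyshev's inequality, the channel runs out with probability at most $2C_0/s\le2C_0\varepsilon^2$. This adds $O(\varepsilon^2T)$ to the regret. ∎

## Appendix B: Detecting Correlation with Little Information

Two players hold sign strings $S$ and $S'$ of equal length. They run a protocol with private coins, a fixed speaking order and $r$ messages from finite alphabets. Its transcript is $\Pi$.

Under $Q$, all signs are independent and uniform. Under $P$, the pairs $(S_t,S'_t)$ are independent with uniform marginals and $\mathrm E[S_tS'_t]=\alpha_t\in[-\alpha,\alpha]$, where $0<\alpha\le 1$.

**Lemma 2** ([12, eq. (10) and Theorems 4–5]). If $\alpha_t=\alpha$ for all $t$, then

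$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\alpha^2I_P(\Pi;S,S').$$

The same bound holds for general $\alpha_t$. Give the first player a string $\tilde S$ having correlation $\alpha$ with $S'$. She generates $S$ by multiplying $\tilde S$ by independent signs of means $\alpha_t/\alpha$. Now apply Lemma 2 and use $I_P(\Pi;\tilde S,S')\le I_P(\Pi;S,S')$.

**Lemma 3.** Let $F=I_Q(\Pi;S,S')+2+\log(r+1)$. Then $\mathrm{TV}(P_\Pi,Q_\Pi)\le3(\alpha^2F)^{1/3}$.

*Proof.* We may assume that $\alpha^2F<1$. Put $\Lambda=(F/\alpha)^{2/3}$, so that $\Lambda\ge F$.

Let $X_j$ be the product of the ratios $\Pr(\Pi_i\mid S,\Pi_{<i})/Q(\Pi_i\mid\Pi_{<i})$ over the first player's messages $i\le j$. Define $Y_j$ likewise for the second player. Each player can compute her own product, and

$$\Pr(\Pi_{\le j}\mid S,S')=X_jY_j\,Q(\Pi_{\le j}).$$

In particular, $\mathrm E_Q\log X_r+\mathrm E_Q\log Y_r=I_Q(\Pi;S,S')$.

Modify the protocol so that a player aborts instead of sending a message that would raise her product above $e^\Lambda$. The new outcome $\Pi'$ is determined by the prefix of ordinary messages that were sent. Given any inputs, its probability is at most $e^{2\Lambda}Q(\text{prefix})$. The weights $Q(\text{prefix})/(r+1)$ sum to at most one, so

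$$I_P(\Pi';S,S')\le2\Lambda+\log(r+1)\le3\Lambda .$$

Lemma 2 and Pinsker's inequality give $\mathrm{TV}(P_{\Pi'},Q_{\Pi'})\le\alpha\sqrt{3\Lambda/2}$.

In the original protocol under $Q$, $\log X_j$ is a submartingale and $1/X_j$ is a supermartingale, for the filtration generated by the inputs and the messages. Let $j_0$ be the first $j$ with $X_j>e^\Lambda$, or $r$ if there is none. Since $\log x+1/x\ge0$ for all $x>0$, optional stopping gives

$$\Lambda\,Q(X_{j_0}>e^\Lambda)\le\mathrm E_Q[\log X_{j_0}+1/X_{j_0}]\le\mathrm E_Q\log X_r+1 .$$

Adding the same bound for $Y$ yields $Q(\text{abort})\le F/\Lambda$. For every set $E$ of transcripts, we conclude that

$$P(\Pi\in E)\le P(\Pi'\in E\text{ or abort})\le Q(\Pi\in E)+F/\Lambda+\alpha\sqrt{3\Lambda/2}.$$

The last two terms sum to $(1+\sqrt{3/2})(\alpha^2F)^{1/3}$. ∎

## Appendix C: Proof of Theorem 2

### A. Construction and Notation

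We give the construction in a general form that also serves the corollaries and Theorem 3.

*Patterns.* Let $\mathcal U$ be a finite set with the uniform law. For functions on $\mathcal U$, write $\langle f,g\rangle=\mathrm E[fg]$ and $\delta(f,g)=\Pr(f\ne g)$. Let

$$\Theta=\{\chi_{l,A}:1\le l\le k_0,\ A\in\mathcal A\},\qquad|\mathcal A|\ge T,$$

be a set of sign functions on $\mathcal U$. We require that, for any $A\ne A'$, the $2k_0$ signs $\chi_{l,A},\chi_{l,A'}$ $(l\le k_0)$ are independent and uniform. In particular, $\Theta$ is orthonormal.

*Coordination law.* Let $\nu$ be a law of $(u,v,\omega)\in\mathcal U\times\mathcal U\times\{\pm1\}$ under which $u$ and $v$ are each uniform and $\mathrm E[\omega\mid v]=0$. For sign functions $f,g$, put $V(f,g)=\mathrm E_\nu[f(u)g(v)\omega]$, and let $V^*$ be its maximum. For some $\Delta,\beta\in(0,1]$ we require:

- **(C1)** $V^*-V(f,g)\ge\Delta\,\delta(f,g)$ for all $f,g$.
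- **(C2)** For each $\chi\in\Theta$ there is an $f_\chi$ with $V(f_\chi,f_\chi)=V^*$ and $\langle f_\chi,\chi\rangle^2\ge\beta$.

*The standard choice.* Take $\mathcal U=(\{\pm1\}^\kappa)^{k_0}$ and $\chi_{l,A}(u)=\prod_{i\in A}u_{l,i}$, where $A$ ranges over the $2^{\kappa-1}\ge T$ subsets of odd size. Under $\nu$, with probability $1/2$ we have $u=v$ and $\omega=1$. Otherwise $u,v$ are independent and $\omega=-1$. With $\delta=\delta(f,g)$, this gives

$$2V(f,g)=1-2\delta-\mathrm Ef\,\mathrm Eg\le1-\delta,$$

because $\mathrm Ef\,\mathrm Eg\ge-(\mathrm Ef-\mathrm Eg)^2/4\ge-\delta^2$. Every balanced $f$ has $V(f,f)=1/2$. Hence (C1) and (C2) hold with $\Delta=1/2$, $\beta=1$ and $f_\chi=\chi$.

*Blocks.* The domain contexts are $z_t^1=(\iota_t,u_t)$ and $z_t^2=(\iota_t,v_t)$, where the common index $\iota_t$ is uniform on $\{1,\dots,n_0\}$. The slots are divided in advance into groups. A *block* $p$ is a pair (group, index), and a slot belongs to the block given by its group and by $\iota_t$. The number $N_p$ of slots in block $p$ is binomial. Each slot also has a fixed weight $\phi_t\in[0,1]$. With $J$ the number of blocks, we require

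$$J\le T,\qquad\mathrm EN_p\le3T/J,\qquad\sum_t\phi_t\ge T/4.\tag{2}$$

An instance $\theta$ assigns to each block either a pattern $\theta_p\in\Theta$ or the zero function. In the latter case the block is *blank*. Under our prior the blocks are independent, and each is blank with probability $1/2$ and otherwise uniform on $\Theta$.

*Users.* Fix $\alpha\in(0,1]$. A user in block $p$ is one of two equally likely kinds.

- An *ordinary* user has $(u_t,v_t,\omega_t)\sim\nu$.
- An *informative* user has independent uniform $u_t,v_t$, and $\mathrm E[\omega_t\mid u_t,v_t]=\alpha\phi_t\theta_p(u_t)\theta_p(v_t)$.

The content of CA 1 is liked with probability $1/2$, independently of everything else. The contents of CA 2 are named $\pm1$, and content $b$ is liked exactly when $b=\omega_t$.

The law of $z_t$ depends on neither $\theta$ nor $t$. Averaging over the kind of user and over $\omega_t$, given $z_t$, defines the relevance scores. Each score differs from its value in a blank block by at most $\alpha\phi_t/2$, and the difference is proportional to $\phi_t$.

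*Rules.* Write $+1$ for CA 1's action "call CA 2" and $-1$ for "serve own content". A member of the family $\mathcal H_0$ chooses one $\chi\in\Theta$ for each index and has both CAs apply $f_\chi$. Thus $|\mathcal H_0|\le|\Theta|^{n_0}$.

Fix an algorithm. Given the past and $\iota_t$, let $f_t(u)$ be the action that CA 1 would take if $u_t=u$. Let $g_t(v)$ be the content that CA 2 would return, if called, when $v_t=v$. In both kinds of users $\mathrm E[\omega_t\mid v_t]=0$. The conditional expected reward is therefore

$$\frac12+\frac12\mathrm E\Big[\frac{1+f_t(u_t)}2\,g_t(v_t)\,\omega_t\Big]=\frac12+\frac18\Big(V(f_t,g_t)+\alpha\phi_t\langle f_t,\theta_p\rangle\langle g_t,\theta_p\rangle\Big).\tag{3}$$

Define the total disagreement and the overlaps by

$$D=\sum_t\delta(f_t,g_t),\qquad G_p(\chi)=\frac12\sum_{t\in p}\big(\langle f_t,\chi\rangle^2+\langle g_t,\chi\rangle^2\big),\qquad G=\sum_pG_p(\theta_p).$$

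A bar denotes expectation over both the prior and the process. For every $\mathcal H\supseteq\mathcal H_0$, conditions (C1) and (C2) together with (2) and (3) give

$$8\bar R\ge\Delta\bar D+\alpha\beta T/8-\alpha\bar G.\tag{4}$$

We may assume that $B\le2kT\le2T^2$. With $2kT$ bits the CAs can publish all their past domain contexts, after which each can compute any message that the other would send.

### B. Bounding the Information Carried by the Matching Actions

Fix an instance $\theta$, and write $Q$ for the law of the process under it. Call a slot *hidden* if its user is informative and its block is blank in $\theta$. Let $Z$ consist of:

- the shared seed;
- for every slot, the index, the kind of user, $\omega_t$, and the user's opinion of CA 1's content;
- the pair $(u_t,v_t)$ for every slot that is not hidden.

Let $\Pi$ list the signs $f_t(u_t)$ and $g_t(v_t)$ for all $t$, together with all side-channel turns. We include $g_t(v_t)$ even when CA 2 is not called. All feedback is determined by $Z$ and $\Pi$.

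Given $Z$, the algorithm is thus a two-party protocol with transcript $\Pi$. Its inputs are the hidden $u_t$ and the hidden $v_t$, which are independent and uniform under $Q$. By the rectangle property of protocols, the two players' inputs remain independent given any prefix of $\Pi$.

For a blank block $p$ and $\chi\in\Theta$, let $S_{p,\chi}$ and $S'_{p,\chi}$ list the signs $\chi(u_t)$ and $\chi(v_t)$ over the hidden slots of $p$. Put

$$I_{p,\chi}=I_Q(\Pi;S_{p,\chi},S'_{p,\chi}\mid Z)=I_Q(\Pi;S_{p,\chi}\mid Z)+I_Q(\Pi;S'_{p,\chi}\mid Z).$$

The equality follows from the independence just noted.

**Lemma 4.** We have

$$\sum_{p\text{ blank}}\frac1{|\Theta|}\sum_{\chi\in\Theta}I_{p,\chi}\le\min\Big\{2T,\ \frac{6\kappa\,(B+\mathrm E_QD+1)}{k_0}\Big\}.$$

*Proof.* The first bound holds because $I_{p,\chi}\le2\,\mathrm EN_p$. For the second we treat CA 1; the argument for CA 2 is symmetric.

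Fix $A\in\mathcal A$, and let $S_A$ collect the strings $S_{p,\chi_{l,A}}$ over all blank $p$ and all $l$. These strings are independent given $Z$, so

$$\sum_{p,l}I(\Pi;S_{p,\chi_{l,A}}\mid Z)\le I(\Pi;S_A\mid Z).\tag{5}$$

Expand the right side by the chain rule. The signs $g_t(v_t)$ contribute nothing, by the rectangle property. The side-channel turns contribute at most their joint entropy. They can take at most $(4BT+1)^B$ values, so this entropy is at most $3\kappa B$. It remains to treat the signs $f_t(u_t)$.

*Step 1: $f_t$ is close to a public rule.* Condition on the transcript before slot $t$, the part of $Z$ that precedes slot $t$, and $\iota_t$. Then $f_t$ and $g_t$ are independent. For each $\xi\in\mathcal U$, let $\hat f_t(\xi)$ be a conditionally most likely value of $f_t(\xi)$. No guess independent of $f_t(\xi)$ is more accurate than this one, and $g_t(\xi)$ is such a guess. Since $u_t$ is uniform and independent of the past and of $\iota_t$, the bit $e_t=\mathbf 1\{f_t(u_t)\ne\hat f_t(u_t)\}$ satisfies

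$$Q(e_t=1)\le\mathrm E_Q\,\delta(f_t,g_t).$$

Bounding entropy by cross-entropy against a Bernoulli law of mean $1/(T+1)$ gives $H(e_t)\le\kappa\,Q(e_t=1)+1/T$. Hence $\sum_tH(e_t)\le\kappa\,\mathrm E_QD+1$.

Let $\mathcal F_t$ consist of $Z$ and the transcript before $f_t(u_t)$. Since $f_t(u_t)$ is determined by $e_t$ and $\hat f_t(u_t)$,

$$I(f_t(u_t);S_A\mid\mathcal F_t)\le H(e_t)+I(\hat f_t(u_t);S_A\mid\mathcal F_t).$$

*Step 2: a public rule reveals little about a typical pattern.* If slot $t$ is not hidden, then $\hat f_t(u_t)$ is determined by $\mathcal F_t$ and contributes nothing. If it is hidden, then given $\mathcal F_t$ the function $\hat f_t$ is fixed, and $u_t$ is uniform and independent of the other inputs. The contribution is then $I(\hat f_t(u);\chi_A(u))$, where $u$ is uniform and $\chi_A=(\chi_{l,A})_{l\le k_0}$.

For a nonconstant sign function $f$, bounding KL divergence by chi-square divergence gives

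$$\sum_{A\in\mathcal A}I(f(u);\chi_A(u))\le\sum_{A\in\mathcal A}\frac{\mathrm{Var}(\mathrm E[f\mid\chi_A])}{\mathrm{Var}(f)}\le1 .$$

The last step is Bessel's inequality, which applies because the vectors $\chi_A$ are pairwise independent. For constant $f$ the left side is zero.

Combining these estimates, we obtain

$$\frac1{|\mathcal A|}\sum_AI(\Pi;S_A\mid Z)\le3\kappa B+\kappa\,\mathrm E_QD+1+\frac T{|\mathcal A|}\le3\kappa\,(B+\mathrm E_QD+1).$$

Now use (5), divide by $k_0$, and add the same bound for CA 2. ∎

### C. Bounding the Gain from Informative Users

**Lemma 5.** Let $\Gamma(y)=1+\min\{T,(B+y)/k_0\}/J$. Then

$$\bar G\le1+25\,T\big(\alpha^2\kappa\,\Gamma(\bar D)\big)^{1/3}.$$

*Proof.* Fix $\theta$, a blank block $p$ and $\chi\in\Theta$. Let $P$ be the law obtained by changing $\theta_p$ to $\chi$. We keep the definitions of the hidden slots and of $Z$ that were made for $\theta$.

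The sign $\omega_t$ of an informative user is uniform under both laws, so $Z$ has the same law under $P$ and $Q$. Given $Z$, a hidden pair in block $p$ has density $1+\alpha\phi_t\omega_t\chi(u)\chi(v)$ under $P$. Thus $S_{p,\chi}$ and $S'_{p,\chi}$ have coordinatewise correlations $\alpha\phi_t\omega_t$. Given its own string, each CA can generate the rest of its hidden inputs with private coins, in the same way under both laws. This is the setting of Appendix B.

Append two messages to the protocol. CA 1 sends a bit with mean $N_p^{-1}\sum_{t\in p}\langle f_t,\chi\rangle^2$, and CA 2 sends the corresponding bit for $g_t$. Both send zero if $N_p=0$. Given $Z$, the average of the two bits, multiplied by $N_p$, has the same mean as $G_p(\chi)$.

The two bits add at most $2\log2$ to the information, and the number of messages satisfies $\log(r+1)\le3\kappa$. Write $I_{p,\chi}(Z)$ for the information conditional on the value of $Z$. Lemma 3 gives

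$$\mathrm E_P[G_p(\chi)\mid Z]\le\mathrm E_Q[G_p(\chi)\mid Z]+3N_p\big(\alpha^2(I_{p,\chi}(Z)+5\kappa)\big)^{1/3}.$$

By (2), $\mathrm EN_p^2\le12(T/J)^2$. Hölder's inequality therefore yields

$$\mathrm E_PG_p(\chi)\le\mathrm E_QG_p(\chi)+\frac{11T}J\big(\alpha^2(I_{p,\chi}+5\kappa)\big)^{1/3}.\tag{6}$$

Average (6) over $\chi$, sum over blank $p$, and average over $\theta$. The left side becomes $\bar G$, because a block is equally likely to be blank or to carry a uniform pattern. The first term on the right becomes at most $T/|\Theta|\le1$, because $\Theta$ is orthonormal and $Q$ does not depend on $\chi$. By Jensen's inequality and Lemma 4, the second term becomes at most $11T(11\alpha^2\kappa\,\Gamma(\bar D))^{1/3}$. ∎

**Lemma 6.** Suppose that $\mathcal H\supseteq\mathcal H_0$, $\beta T\ge32$, and

$$\alpha^2\kappa\,\Gamma(D_0)\le(\beta/800)^3,\tag{7}$$

where either $D_0=\alpha T/\Delta$ or $D_0\ge\bar D$. Then $\bar R\ge\alpha\beta T/128$.

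*Proof.* If $\bar D\ge\alpha T/\Delta$, the claim follows from (4) and $\bar G\le T$. Otherwise $\bar D\le D_0$, and Lemma 5 gives $\bar G\le1+\beta T/32\le\beta T/16$. The claim again follows from (4). ∎

### D. Proof of Theorem 2

Use the standard choice with

$$n_0=\lfloor n/(2\kappa)\rfloor\ge n/(4\kappa),\qquad k_0=\lfloor k/\kappa\rfloor-1\ge k/(2\kappa),$$

and let $\mathcal H=\mathcal H_0$. A domain context needs at most $(k_0+1)\kappa\le k$ bits, and $\log|\mathcal H|\le2\kappa n_0\le n$. By (3), the oracle's rule is optimal among all joint rules.

Write $\varepsilon=\varepsilon_\star$, $s=s(\varepsilon)$ and $w=\lfloor\varepsilon^{-1/\gamma}\rfloor$. Let $x_t$ cycle through the centers of the $w^d$ hypercubes of edge $1/w$. Use one group for each center, and put $\phi_t=1$. Then $J=n_0w^d$ satisfies

$$2^{-d}\varepsilon^2s/(4\kappa)\le J\le s\le T,$$

and (2) holds.

Put $\alpha=c_1\varepsilon\kappa^{-3/2}$, where $c_1\le\min\{1,L\}$. Scores at distinct centers differ by at most $\alpha\le Lw^{-\gamma}$, so Assumption 1 holds on the centers. Since $\|x-x'\|^\gamma$ is a metric, McShane's extension followed by clipping to $[0,1]$ defines scores that satisfy it everywhere.

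By the definition of $\varepsilon_\star$, either $T\le s$ or $\max\{B,\varepsilon T\}\le ks$. In both cases $\min\{T,(B+2\alpha T)/k_0\}\le6\kappa s$. It follows that

$$\Gamma(2\alpha T)\le1+24\cdot2^d\kappa^2\varepsilon^{-2}.$$

Hence (7) holds when $c_1$ is small enough in terms of $d$. Lemma 6 gives $\bar R\ge\alpha T/128$, and some instance has regret at least this average. ∎

## Appendix D: Proofs of Corollaries 1 and 2

### A. Proof of Corollary 1

There are $2^{O(\kappa^2)}$ linear threshold functions of $\kappa$ bits, so both upper bounds follow from Theorem 1.

For the lower bounds, take $n_0=k_0=1$ and $\varepsilon=T^{-\gamma/(3\gamma+d)}$, with the contexts of Appendix C-D. Then $J\ge2^{-d}\varepsilon^3T$. Condition (7), with $D_0=\alpha T/\Delta$, holds for $\alpha=c_1\varepsilon(\beta^3\Delta/\kappa)^{1/2}$. It therefore suffices to satisfy (C1) and (C2) with $1/\Delta$ and $1/\beta$ polynomial in $\kappa$.

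We use the following fact [18, Sec. 5.3]. For odd $\tau$, the correlation between the majority and the product of $\tau$ fair signs has absolute value

$$2^{1-\tau}\binom{\tau-1}{(\tau-1)/2}\ge(2\tau)^{-1/2}.$$

*(a)* Use the standard choice, but let $f_{\chi_{1,A}}$ be the majority of the bits in $A$. This is a balanced linear threshold rule, so we may take $\Delta=1/2$ and $\beta=1/(2\kappa)$.

*(b)* Let $\tau\in\{\kappa-1,\kappa\}$ be odd. A point of $\mathcal U$ consists of a mode (*key* or *data*), a sign $\varsigma$, a position $i\in\{0,\dots,\tau\}$, and signs $o_{j,+},o_{j,-}$ for $1\le j\le\tau$. The patterns are $\chi_{1,A}=\prod_jo_{j,A_j}$ for $A\in\{\pm\}^\tau$. They are pairwise independent, and their number lies between $T$ and $4T$.

Define $\psi\in\mathbb R^{\tau+1}$ by

$$\psi_0=\tfrac12\sum_j(o_{j,+}+o_{j,-}),\qquad\psi_j=\tfrac12(o_{j,+}-o_{j,-}).$$

For $\sigma\in\{\pm1\}^{\tau+1}$ we have $\sigma\cdot\psi=\sigma_0\sum_jo_{j,\sigma_0\sigma_j}$. This is an odd integer whose law does not depend on $\sigma$. Let $f_\sigma$ equal $\varsigma\sigma_i$ in key mode and $\mathrm{sign}(\sigma\cdot\psi)$ in data mode.

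For any sign function $f$, put $\sigma^f_i=\mathrm E[\varsigma f\mid\text{key},i]$, and define

$$\Phi(f,g)=4\tau\,\sigma^f\!\cdot\sigma^g+\mathrm E[f\,(\sigma^g\!\cdot\psi)\mid\text{data}]+\mathrm E[g\,(\sigma^f\!\cdot\psi)\mid\text{data}].$$

The value $\Phi(f_\sigma,f_\sigma)$ is the same for all $\sigma$.

Given $f$ and $g$, choose $\sigma$ so that $\sigma_i(\sigma_i^f+\sigma_i^g)\ge0$ for every $i$, and put $\zeta=\|\sigma^f-\sigma\|_1+\|\sigma^g-\sigma\|_1$. For $a,b\in[-1,1]$ with $a+b\ge0$ we have $ab\le(a+b)/2$. Hence $\sigma^f\cdot\sigma^g\le\tau+1-\zeta/2$. Replacing $\sigma^f$ and $\sigma^g$ by $\sigma$ changes the two data terms by at most $\tau\zeta$ in total, because $\|\psi\|_\infty\le\tau$. Since $|\sigma\cdot\psi|\ge1$, we obtain

$$\Phi(f_\sigma,f_\sigma)-\Phi(f,g)\ge\tau\zeta+2\Pr(f\ne f_\sigma\mid\text{data})+2\Pr(g\ne f_\sigma\mid\text{data})\ge\delta(f,g).$$

The last step uses $\Pr(f\ne f_\sigma\mid\text{key})+\Pr(g\ne f_\sigma\mid\text{key})=\zeta/(2\tau+2)$.

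For independent uniform $u,v$, we can write $\Phi(f,g)=\mathrm E[f(u)g(v)\Psi(u,v)]$. The kernel $\Psi$ has absolute value at most $16\tau(\tau+1)^2$ when both modes are key, and at most $4\tau(\tau+1)$ otherwise. Put $\Delta=1/(16(\tau+1)^3)$. Under $\nu$, let $u,v$ be independent and uniform, with $\mathrm E[\omega\mid u,v]=\Delta\Psi(u,v)$.

Then $V=\Delta\Phi$, which proves (C1). Also $\mathrm E[\omega\mid v]=0$, because $\Phi(1,g)=0$ for all $g$. For $\sigma=(1,A)$, the rule $f_\sigma$ is the majority of the signs $o_{j,A_j}$ in data mode, and it is uncorrelated with $\chi_{1,A}$ in key mode. This proves (C2) with $\beta=1/(8\tau)$. The domain contexts are independent and uniform for both kinds of users, as required. ∎

### B. Proof of Corollary 2

Repeat Appendix C-D with the given $\varepsilon$. In every slot that is not off-rule we have $f_t=g_t$, so $\bar D\le ks(\varepsilon)$. With $D_0=ks(\varepsilon)$ we have $D_0/k_0\le2\kappa s(\varepsilon)$. The same bound on $\Gamma$ follows, and Lemma 6 applies. The last claim is the case $\varepsilon=1$. ∎

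## Appendix E: Proof of Theorem 3

Put $W=\lceil\varepsilon T_s\rceil$. Note that $\varepsilon T_s=nk\,\varepsilon^{-3-d/\gamma}\ge1$ and $W\le T$.

*Upper bound.* Take $w=\lceil\varepsilon^{-1/\gamma}\rceil$ and $\lambda=\varepsilon/k$, with $\eta$ as in Lemma 1. Let a cell be a hypercube together with a window of $W$ slots. Then

$$J\le2^{d+1}\varepsilon^3T/(nk),\qquad\delta\le(Ld^{\gamma/2}+1)\varepsilon .$$

Lemma 1 gives regret $O(\varepsilon T)$ in matching slots. The expected number of training slots is at most $C_0\varepsilon T$.

*Lower bound.* Take $n_0$, $k_0$, $w$, $\alpha$ and the contexts as in Appendix C-D, using the present $\varepsilon$. Split the slots into $\lfloor T/W\rfloor$ consecutive windows with lengths in $[W,2W)$. Use one group for each pair (center, window). In a window of length $W'$, give the $j$th slot the weight

$$\phi=\min\{j,\,W'+1-j\}/W .$$

These weights lie in $[0,1]$ and sum to at least $W'/4$. Since $n_0w^d\le W$, the remaining conditions in (2) hold as well.

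Within a window we have $|\phi_t-\phi_{t'}|\le|t-t'|/W$. For slots in different windows we have $\phi_t+\phi_{t'}\le2|t-t'|/W$. At a fixed center, the scores therefore change by at most $\alpha|t-t'|/W\le|t-t'|/T_s$. At distinct centers they differ by at most $\alpha\le Lw^{-\gamma}$. McShane's extension in the metric $L\|x-x'\|^\gamma+|t-t'|/T_s$, followed by clipping, gives Assumption 2.

Finally, $J=n_0w^d\lfloor T/W\rfloor\ge2^{-d-4}\varepsilon^3T/(\kappa k)$, so

$$\Gamma(2\alpha T)\le1+2^{d+6}\kappa^2\varepsilon^{-2}.$$

Condition (7) holds for small $c_1$, and Lemma 6 gives $\bar R\ge\alpha T/128$. ∎
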